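\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\av}[1]{\langle #1\rangle_T}

\begin{document}
\title{When Will Selfish Players Obey a Distributed Generalized Nash Equilibrium Seeking Algorithm? Edge Payments and Graph Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed algorithms for generalized Nash equilibria ask selfish players to update and report multipliers honestly. This paper determines the communication graphs on which that request can be made approximately self-enforcing in large games. We consider strongly monotone games with shared affine constraints, metered resource use and long-run average costs, in which each player can live strictly within its endowment. We give an asynchronous edge-based algorithm in which the two messages on each edge fix a resource transfer and a payment between its endpoints. With Poisson clocks and constant message delays, obedient play reaches the variational equilibrium. A deviating coalition may know every cost, act arbitrarily fast and tell each neighbor a different lie. If the $m$ players interact weakly and total demand responds to prices, a coalition of $k$ players still gains only $O(k^2/m+\nu)$, where $\nu$ is the number of players it cuts off from the largest remaining component. No deviation has to be detected or punished. Conversely, take any protocol that reaches the equilibrium, settles payments edge by edge without subsidy, and leaves nobody worse off than without trade. For $k\le m/2$, there is a quadratic game in which a single player gains a constant or the coalition gains $\Omega(\nu)$. Hence, for fixed $k$, such protocols can make all gains vanish as $m$ grows exactly when the graphs are eventually $(k+1)$-connected.
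\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{layers} who share limited resources, such as firms supplying markets of finite capacity, play a generalized game. The solution usually sought is the variational generalized Nash equilibrium (GNE), at which everybody faces the same multiplier for each shared constraint \cite{FK}. Distributed algorithms find it by letting neighbors exchange multipliers until they agree. The players are thus modeled as selfish when they choose decisions and as obedient when they take part in this exchange. But the multiplier is the price of the resource, and every player has a stake in it. This paper asks when obeying the algorithm is itself close to an equilibrium.

\subsection{Literature Review}

Multiplier consensus underlies the operator-splitting method of \cite{YP19} and the asynchronous methods of \cite{YP20,Cen}. Our starting point is the edge-based scheme of Li \emph{et al.} \cite{Li}. There each player keeps its own multiplier and its own half of every edge variable, so that it manages its data independently. The same feature leaves its neighbors unable to check what it sends. Recent methods avoid multiplier consensus \cite{Yin} or multipliers altogether \cite{TLB}. As far as we know, all these analyses presume that every player runs the prescribed update.

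With a trusted mediator, the gain from misreporting preferences vanishes in regular large economies \cite{RP}, and approximately truthful mediators exist for large games \cite{KPRU}. The closest work to ours concerns faithful distributed implementation. The schemes of \cite{PS,TFL} make obedience an equilibrium, exactly or in the limit, for welfare maximization. They use a center that levies Vickrey--Clarke--Groves taxes. The routing protocol of \cite{SP} uses redundant checkers and a bank on a biconnected graph. Two-connectivity also appears in \cite{RT}, where players send messages to a designer. The local mechanisms of \cite{HA} are analyzed through the Nash equilibria of a static message game.

Our setting has no center that collects reports or computes taxes, and the game need not have a potential. Moreover, a deviator faces opponents who keep reacting to it. Checking the rest points of the algorithm is then not enough, because a time-varying strategy can earn more from a learning opponent than any fixed one \cite{DSS}.

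Several tools are borrowed. Our iteration is a linearized relative of the edge-based splitting methods in \cite{ZH,Bas}. Its messages are the wave variables of teleoperation \cite{NS}, and its analysis uses passivity, which is familiar in equilibrium seeking \cite{GP}. Outcome rules built from differences of messages go back to \cite{Hur}. The absence of profitable round trips is studied in \cite{HS}, and comparing a market with and without a trader is the idea of \cite{Ost}. Our lower bound combines information rents \cite{MS} with the simulation technique of \cite{FLM}. The step we add is to make the energy that crosses an edge the payment on that edge. The inequality that proves convergence then also bounds the profit of every deviation.

\subsection{Contribution Statements}

(1) We give an asynchronous algorithm whose payments are bilateral and sum to zero at every instant. In strongly monotone games that satisfy Assumption~\ref{A1}, obedient play reaches the variational GNE, and each player pays the equilibrium price for its net use (Theorem~\ref{T1}).

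(2) For each such game we bound the gain of any coalition over all dynamic strategies (Theorem~\ref{T2}). In large games with weak interaction and price-responsive demand, the long-run gain is $O(k^2/m+\nu)$ (Theorem~\ref{T3}). The constant does not depend on the graph, the clock rates or the delays.

(3) Among all correct and voluntary bilateral protocols, payments cannot be dispensed with, and the term $\nu$ cannot be improved unless a single player gains a constant (Theorem~\ref{T4}). This yields the connectivity characterization (Corollary~\ref{C1}).

\subsection{Organization}
Section~\ref{S2} describes the game, the protocols and the deviations. Section~\ref{S3} presents the algorithm, and Section~\ref{S4} analyzes it. Section~\ref{S5} proves the lower bounds, and Section~\ref{S6} concludes.

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, $[\cdot]_+$ for the componentwise positive part, and $\mathcal P_\Omega$ for the projection onto $\Omega$. For a process $h$, put $\overline h=T^{-1}\int_0^Th\,dt$ and $\av h=\E\overline h$. For a set $S$ of players, $x_S$ and $F_S$ are stacked vectors, while $f_S,g_S,y_S,\pi_S,\Pi_S$ are sums over $S$.

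\section{Game Formulation and Development}\label{S2}

Player $i\in\V=\{1,\dots,m\}$, $m\ge2$, chooses $x_i\in\Omega_i$ and has cost $f_i(x)$ on $\Omega=\prod_i\Omega_i$. It uses the amounts $A_ix_i$ of $q$ resources and owns $b_i\in\R^q$. Put $g_i(x_i)=A_ix_i-b_i$. The shared constraint is $g_\V(x)\le0$, and the pseudogradient $F$ has blocks $F_i=\nabla_{x_i}f_i$.

\begin{assumption}\label{A1}
There are positive constants $D$, $Y$, $r$, $\mu$, $L$, $B$ for which the following hold.
(i) Each $\Omega_i$ is compact and convex, with diameter at most $D$. Also $\|A_i\|\le Y$, $|g_i|\le Y$ on $\Omega_i$, and $g_i(\hat x_i)\le-r\mathbf 1$ for some $\hat x_i\in\Omega_i$.
(ii) Each $f_i$ is Lipschitz on $\Omega$, and convex and differentiable in $x_i$. On $\Omega$, $F$ is $\mu$-strongly monotone and $L$-Lipschitz, and $|F_i|\le B$.
(iii) The equilibrium multiplier $u^*$ defined below is unique.
\end{assumption}

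\begin{assumption}\label{A2}
The communication graph $\G$ is undirected and connected.
\end{assumption}

Let $\mathcal N_i$ be the set of neighbors of $i$. For $S\subsetneq\V$, let $\nu(S)$ be the number of vertices of $\G-S$ outside a largest component. Thus $\nu(S)=0$ exactly when $\G-S$ is connected.

\subsection{Variational Inequality Formulation}

The variational GNE $x^*$ is the unique solution of the variational inequality for $F$ on $\{x\in\Omega:g_\V(x)\le0\}$. We also need the equilibrium of a nonempty group $H$ that lives on its own endowment while the other decisions are frozen at $x^*$. By strong monotonicity and Slater's condition \cite{FP}, there is a pair $(x^H,u^H)$, with $x^H_j=x^*_j$ for $j\notin H$, such that
\begin{equation}\label{kkt}
\begin{gathered}
(F_i(x^H)+A_i^{\rm T}u^H)\cdot(\xi-x_i^H)\ge0\quad(\xi\in\Omega_i,\ i\in H),\\
u^H\ge0,\quad g_H(x^H)\le0,\quad u^H\cdot g_H(x^H)=0.
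\end{gathered}
\end{equation}
We fix one such pair for each $H$. For $H=\V$ it is $(x^*,u^*)$. Taking $\xi=\hat x_i$ and summing over $H$ gives $r\|u^H\|_1\le BD$. Hence
\begin{equation}\label{P}
|u^H|\le P:=BD/r .
\end{equation}
When resources are traded at the price $u^*$, the equilibrium cost of a set $S$ is
\[
J_S^*=f_S(x^*)+u^*\cdot g_S(x^*).
\]
By \eqref{kkt} and convexity,
\begin{equation}\label{best}
J_i^*=\min_{\xi\in\Omega_i}\{f_i(\xi,x^*_{-i})+u^*\cdot g_i(\xi)\}.
\end{equation}

\subsection{Large Games and Practical Scenarios}

\begin{assumption}\label{A3}
There are constants $c\ge0$ and $\lambda>0$ for which the following hold.
(i) Weak interaction: for $j\ne i$, both $f_i$ and $F_i$ are $(c/m)$-Lipschitz in $x_j$.
(ii) Responsive demand: there are orthogonal projectors $Q_j$, possibly zero, such that $x_j^*+Q_jz\in\Omega_j$ for $|z|\le r$, and $\sum_jA_jQ_jA_j^{\rm T}\succeq\lambda mI$.
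\end{assumption}

Part (ii) implies Assumption~\ref{A1}(iii), because every multiplier $u$ satisfies $Q_j(F_j(x^*)+A_j^{\rm T}u)=0$ for all $j$.

Cournot competition and demand response with a price that is affine in the average decision are typical cases. Their costs are $f_i=\phi_i(x_i)+x_i\cdot M(m^{-1}\sum_jx_j)$, with $\phi_i$ smooth and strongly convex and $M\succeq0$. Part (i) then holds for uniformly bounded data. Part (ii) holds if, for each resource, a fixed fraction of the players can move its use of that resource alone up and down by a fixed amount.

\subsection{Protocols and Deviations}

Time is continuous. Players hold decisions $x_i(t)\in\Omega_i$ and send messages along the edges.

\begin{definition}\label{D1}
A \emph{bilateral protocol} consists of rules and contracts.
(i) The rule of a player may be privately randomized. It may use the graph, the player's own data, the messages it receives, and the decisions on which its cost depends.
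(ii) The contract on an edge $\{i,j\}$ uses only the messages sent on that edge. It fixes the resource flow $y_{ij}=-y_{ji}$ into $i$, and payment rates $\pi_{ij}$ by $i$ and $\pi_{ji}$ by $j$, with $\pi_{ij}+\pi_{ji}\ge0$.
\end{definition}

Put $y_i=\sum_jy_{ij}$ and $\pi_i=\sum_j\pi_{ij}$. Contracts are binding. A meter charges the price $P$ for resources that are used but neither owned nor acquired. A coalition $S$ pools money and resources, so its cost over the horizon $T$ is
\begin{equation}\label{J}
J_S^T=\av{f_S(x)+\pi_S}+P\,\E\bigl|[\,\overline{g_S(x)-y_S}\,]_+\bigr| .
\end{equation}
The meter looks only at averages, so a deviator may also store resources for free.

A player who follows its rule is \emph{obedient}. A deviating coalition knows the game, sees the entire past, and chooses its decisions and messages freely. It cannot foresee the random choices of the obedient players.

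\begin{definition}\label{D2}
A protocol is \emph{correct} on a class of games if, in each of them, obedience by all gives $\av{|x-x^*|}\to0$, vanishing meter charges, and limits $\Pi_i=\lim_T\av{\pi_i}$. It is \emph{voluntary} if also, for every $i$,
\[
f_i(x^*)+\Pi_i\le\min\{f_i(\xi,x^*_{-i}):\xi\in\Omega_i,\ g_i(\xi)\le0\}.
\]
The \emph{gain} of $S$ is
\[
\Gamma_S=f_S(x^*)+\Pi_S-\inf\,\liminf_{T\to\infty}J_S^T ,
\]
where the infimum is over the strategies of $S$ and all other players obey.
\end{definition}

\section{Distributed Algorithm for Seeking GNE}\label{S3}

\subsection{Edge Contract}

Each edge has a weight $\kappa_{ij}=\kappa_{ji}>0$. Player $i$ maintains a \emph{post} $s_{ij}(t)\in\R^q$ for each neighbor $j$. The price, the flow and the payment rate are
\begin{equation}\label{contract}
\begin{gathered}
p_{ij}=\tfrac12(s_{ij}+s_{ji}),\qquad y_{ij}=\tfrac12\kappa_{ij}(s_{ij}-s_{ji}),\\
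\pi_{ij}=p_{ij}\cdot y_{ij}=\tfrac14\kappa_{ij}(|s_{ij}|^2-|s_{ji}|^2).
\end{gathered}
\end{equation}
In words, the higher bidder receives the resource and pays the average bid. Both endpoints can compute the account, and $\pi_{ij}=-\pi_{ji}$.

\subsection{Asynchronous Algorithm}

Obedient players have independent Poisson clocks with arbitrary rates $\zeta_i>0$. A post of $j$ reaches $i$ after a constant delay $d_{ij}\ge0$. Decisions are observed without delay. Put $\kappa_i=\sum_j\kappa_{ij}$.

\begin{algorithm}
\caption{Edge-based GNE seeking with payments}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} Player $i$ picks $x_i\in\Omega_i$, arbitrary posts, and a step-size $0<\tau_i\le\mu/(8L^2)$.
\STATE \textbf{Receiving phase:} At a tick $t$ of its clock, it reads $F_i(x)$ and $a_{ij}=s_{ji}(t-d_{ij})$ for $j\in\mathcal N_i$.
\STATE \textbf{Computation phase:} It solves
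\begin{equation}\label{upd}
\begin{aligned}
x_i^+&=\mathcal P_{\Omega_i}\bigl(x_i-\tau_i(F_i(x)+A_i^{\rm T}u_i)\bigr),\\
u_i&=\kappa_i^{-1}\bigl[g_i(x_i^+)+\textstyle\sum_j\kappa_{ij}a_{ij}\bigr]_+ .
\end{aligned}
\end{equation}
\STATE \textbf{Update phase:} It replaces $x_i$ by $x_i^+$ and each $s_{ij}$ by $s_{ij}^+=u_i+\frac12(s_{ij}-a_{ij})$.
\end{algorithmic}
\end{algorithm}

System \eqref{upd} has a unique solution. Indeed, it says that $x_i^+$ minimizes over $\Omega_i$ the strongly convex function
\[
F_i(x)\cdot\xi+\frac{|\xi-x_i|^2}{2\tau_i}+\frac{|[g_i(\xi)+\sum_j\kappa_{ij}a_{ij}]_+|^2}{2\kappa_i}.
\]
Its second line is equivalent to
\begin{equation}\label{comp}
\begin{gathered}
\sigma_i:=\textstyle\sum_j\kappa_{ij}(u_i-a_{ij})-g_i(x_i^+)\ge0,\\
u_i\ge0,\qquad u_i\cdot\sigma_i=0.
\end{gathered}
\end{equation}
At every time $t$, we let $x_i^+,u_i,s_{ij}^+$ denote the values that a tick at $t$ would produce.

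A strategy of a coalition is any predictable choice of its decisions and posts with $\E\int_0^T|s_{ij}|^2dt<\infty$ for every $T$. Predictability refers to a filtration in which the obedient clocks remain Poisson processes. Obedient variables are read through their left limits.

The initial data are $x(0)$ and square-integrable posts up to time $0$. The letter $K$ denotes finite constants that may depend on these data, the game, the graph and the parameters. They never depend on $T$ or on anybody's strategy.

\begin{remark}
The local equilibrium condition of \cite{Li} can be read as saying that the edge variables are transfers of the resource. In the updates of \cite{Li}, a neighbor's multiplier and edge variable enter only through one linear combination. The post is the counterpart of that combination: without delay, $s_{ij}^+=u_i+y_{ij}/\kappa_{ij}$. Contract \eqref{contract} makes the transfer real and puts a price on it.
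\end{remark}

\section{Convergence and Incentive Results}\label{S4}

Assumptions~\ref{A1} and \ref{A2} hold throughout this section, and obedient players run Algorithm~\ref{alg} under contract \eqref{contract}.

\subsection{Energy Inequalities}

Fix an obedient player $i$ and a comparison point $\xi\in\Omega_i$, $v\in\R^q_+$, $w_{ij}\in\R^q$ for $j\in\mathcal N_i$. Define
\begin{align*}
\mathcal E_i&=\frac1{\zeta_i}\Bigl(\frac{|x_i-\xi|^2}{2\tau_i}+\sum_j\frac{\kappa_{ij}}2\Bigl|s_{ij}-v-\frac{w_{ij}}{\kappa_{ij}}\Bigr|^2\Bigr),\\
\mathcal D_i&=\frac{|x_i^+-x_i|^2}{2\tau_i}+\sum_j\frac{\kappa_{ij}}2|s_{ij}^+-s_{ij}|^2,\\
\mathcal R_i&=(u_i-v)\cdot\Bigl(g_i(\xi)-\sum_jw_{ij}\Bigr)\\
&\qquad-(F_i(x)+A_i^{\rm T}v)\cdot(x_i^+-\xi).
\end{align*}

\begin{lemma}\label{L1}
Whatever the other players do, for all $T>0$,
\begin{multline*}
\frac{\E\mathcal E_i(T)}T+\Bigl\langle\sum_j(p_{ij}-v)\cdot(y_{ij}-w_{ij})+\mathcal D_i\Bigr\rangle_T\\
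\le\av{\mathcal R_i}+\frac KT ,
\end{multline*}
where $K$ also depends on the comparison point.
\end{lemma}
\begin{proof}
See Appendix~\ref{AppA}.
\end{proof}

The first consequence limits what can be extracted from one player, even if all the others collude.

\begin{lemma}\label{L2}
If $i$ is obedient and $v\ge0$, then
\[
\av{\pi_i-v\cdot y_i}\le BD+|v|Y+K/T .
\]
\end{lemma}
\begin{proof}
Take $\xi=\hat x_i$ and $w_{ij}=0$ in Lemma~\ref{L1}. Then
\[
\mathcal R_i=u_i\cdot g_i(\hat x_i)-F_i(x)\cdot(x_i^+-\hat x_i)-v\cdot g_i(x_i^+),
\]
and the first term is nonpositive.
\end{proof}

The second consequence is the key estimate. The influence of outsiders on a group $H$ is measured by
\[
\alpha_H=\max_{x\in\Omega}|F_H(x)-F_H(x_H,x^*_{\V\setminus H})| .
\]

\begin{lemma}\label{L3}
Let $H$ be a nonempty set of obedient players that induces a connected subgraph. Whatever the other players do,
\begin{multline}\label{key}
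\av{\pi_H-u^H\cdot y_H}+\frac\mu2\av{|x_H-x_H^H|^2}\\
+\sum_{i\in H}\Bigl(\frac{\av{\mathcal D_i}}2+\frac{\E\mathcal E_i(T)}T\Bigr)\le\frac{5\alpha_H^2}{4\mu}+\frac KT .
\end{multline}
Here $\mathcal E_i$ is taken at $\xi=x_i^H$, $v=u^H$ and suitable fixed $w_{ij}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{AppB}.
\end{proof}

Up to the right side of \eqref{key}, outsiders cannot trade with $H$ on better terms than the price $u^H$ that $H$ would set without them. To keep $H$ away from its own equilibrium, they must pay it an additional $\mu/2$ times the mean squared displacement.

\subsection{Convergence of Obedient Play}

\begin{theorem}\label{T1}
If all players obey, then $\av{|x-x^*|^2}\le K/T$ and $\av{|p_{ij}-u^*|}\to0$ on every edge. The meter charges vanish, and $\av{\pi_i}\to u^*\cdot g_i(x_i^*)$. The protocol is therefore correct and voluntary, and $J_S^T\to J_S^*$ for every $S$.
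\end{theorem}
\begin{proof}
See Appendix~\ref{AppC}.
\end{proof}

\subsection{Gain from Manipulation}

We first compare the equilibria with and without the outsiders.

\begin{lemma}\label{L4}
Let $\ell=m-|H|$ and $\delta_H=|u^H-u^*|$. Then
\[
\mu|x^H-x^*|^2\le\ell Y\delta_H .
\]
Under Assumption~\ref{A3}(ii), also $\delta_H\le c_1\ell/m$, where $c_1$ depends only on the constants in Assumptions~\ref{A1} and \ref{A3}.
\end{lemma}
\begin{proof}
See Appendix~\ref{AppD}.
\end{proof}

Let $S$ be a coalition, and let $H\subseteq\V\setminus S$ be a nonempty set that induces a connected subgraph. Put $C=\V\setminus(S\cup H)$. Let $\beta$ be a Lipschitz constant of $f_S$ in $x_H$, and put
\[
\chi=J_S^*-\min\{f_S(x)+u^*\cdot g_S(x):x\in\Omega,\ x_H=x_H^*\}.
\]
By \eqref{best}, $\chi=0$ when $S$ is a single player and $C$ is empty.

\begin{theorem}\label{T2}
If the players outside $S$ obey, then every strategy of $S$ satisfies $J_S^T\ge J_S^*-\varepsilon-K/T$ for all $T>0$, where
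\[
\varepsilon=\chi+\frac32\ell Y\delta_H+\frac{5\alpha_H^2+4\beta^2}{4\mu}+|C|(BD+PY).
\]
In particular, $\Gamma_S\le\varepsilon$.
\end{theorem}
\begin{proof}
Payments and flows sum to zero, so $\pi_S=-\pi_H-\pi_C$ and $y_S=-y_H-y_C$. Apply Lemma~\ref{L3} to $H$, and Lemma~\ref{L2} with $v=u^H$ to each member of $C$. Writing $e=x_H-x_H^H$, we get
\begin{multline*}
\av{\pi_S-u^H\cdot y_S}\ge\frac\mu2\av{|e|^2}-\frac{5\alpha_H^2}{4\mu}\\
-|C|(BD+PY)-\frac KT .
\end{multline*}
By \eqref{P} and $u^H\ge0$, the meter charge in \eqref{J} is at least $\av{u^H\cdot(g_S-y_S)}$. Hence
\begin{multline*}
J_S^T\ge\Bigl\langle f_S(x)+u^H\cdot g_S(x)+\frac\mu2|e|^2\Bigr\rangle_T\\
-\frac{5\alpha_H^2}{4\mu}-|C|(BD+PY)-\frac KT .
\end{multline*}
At every instant, replacing $x_H$ by $x_H^*$ and $u^H$ by $u^*$ shows that
\begin{multline*}
f_S(x)+u^H\cdot g_S(x)\\
\ge J_S^*-\chi-\beta|e|-\beta|x^H-x^*|-\ell Y\delta_H .
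\end{multline*}
Finally, $\beta|e|\le\mu|e|^2/2+\beta^2/(2\mu)$, and Lemma~\ref{L4} gives $\beta|x^H-x^*|\le\beta^2/(2\mu)+\ell Y\delta_H/2$. This proves the bound on $J_S^T$. The bound on $\Gamma_S$ follows from Theorem~\ref{T1}.
\end{proof}

\begin{theorem}\label{T3}
Let Assumptions~\ref{A1}--\ref{A3} hold. Every nonempty coalition $S\ne\V$ satisfies
\[
\Gamma_S\le c_0\Bigl(\frac{|S|^2}m+\nu(S)\Bigr),
\]
where $c_0$ depends only on the constants in Assumptions~\ref{A1} and \ref{A3}.
\end{theorem}
\begin{proof}
Let $H$ be a largest component of $\G-S$. Then $|C|=\nu(S)$ and $\ell=|S|+\nu(S)$. Weak interaction gives $\alpha_H\le cD\ell/\sqrt m$ and allows $\beta=c\ell/\sqrt m$.

If $x_H=x_H^*$ and $i\in S$, then $f_i(x)\ge f_i(x_i,x^*_{-i})-cD\ell/m$. So \eqref{best} gives $\chi\le cD\ell^2/m$. Lemma~\ref{L4} gives $\delta_H\le c_1\ell/m$.

Thus $\varepsilon$ is at most a constant times $\ell^2/m+\nu(S)$. It remains to note that $\ell^2/m\le2|S|^2/m+2\nu(S)$.
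\end{proof}

\subsection{Discussions}

\emph{1) No threats}: Theorems~\ref{T1}--\ref{T3} hold for arbitrary initial data, and Poisson clocks have no memory. They therefore apply again after every history. In the long run it is nearly optimal to resume obeying, whatever has happened before. Nobody is asked to carry out a costly punishment.

\emph{2) Speed does not pay}: The coalition may change its posts at any speed, and its members may coordinate instantly while obedient links are slow. Clock rates and delays enter Theorem~\ref{T2} only through $K/T$. The randomness of the clocks is used here, since a deviator cannot know which of its posts will be read.

\emph{3) Scope}: Obedience is shown to be an approximate equilibrium for average costs. We do not claim that it is the only one, or that the order of $|S|^2/m$ is optimal. In small or strongly coupled games, $\varepsilon$ need not be small. Delayed observation of decisions and time-varying message delays, which \cite{Li} allows, are not covered.

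\section{Performance Limits}\label{S5}

We now consider all bilateral protocols. Let $\mathfrak Q$ be the family of games with one resource, scalar decisions, $g_i(x_i)=x_i$, and three kinds of players:
\begin{center}
\begin{tabular}{lll}
buyers: & $f_i=x_i^2/2-\theta_ix_i$ & on $[-3,3]$,\\
sellers: & $f_i=x_i^2/40-\rho x_i$ & on $[-3,3]$,\\
brokers: & $f_i=x_i^2/2-4x_i$ & on $[-1,0]$.
\end{tabular}
\end{center}
Here $\rho\in\{1,2\}$ and $\theta_i\in[\rho,3]$. There are $n\ge1$ buyers, $N\ge n$ sellers and at most $m/2$ brokers, placed anywhere on the graph. The equilibrium price is
\begin{equation}\label{price}
u^*=\frac{\sum_i\theta_i+20N\rho}{n+20N}\in[\rho,3].
\end{equation}
A buyer chooses $\theta_i-u^*$, a seller chooses $20(\rho-u^*)$, and a broker chooses $0$. All these decisions lie in $[-2,2]$, and they sum to zero. So every game in $\mathfrak Q$ satisfies Assumptions~\ref{A1} and \ref{A3} with $D=B=6$, $Y=3$, $r=L=1$, $\mu=1/20$, $c=0$ and $\lambda=1/2$. Without trade, each player's best cost is $0$.

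If all buyers have the same $\theta$, each of them buys
\begin{equation}\label{gamma}
\gamma(\theta-\rho),\quad\text{where }\gamma=\frac{20N}{n+20N}\in\Bigl[\frac{20}{21},1\Bigr).
\end{equation}

\begin{theorem}\label{T4}
Consider a bilateral protocol on $\G$ that is correct on $\mathfrak Q$.

(i) If it uses no payments, then some player gains at least $1/2$ in some game of $\mathfrak Q$.

(ii) Suppose that it is voluntary on $\mathfrak Q$ and that no single player gains more than $1/200$ in any game of $\mathfrak Q$. Then every nonempty $S$ with $|S|\le m/2$ satisfies $\Gamma_S\ge\nu(S)/6$ in some game of $\mathfrak Q$.
\end{theorem}
\begin{proof}
(i) Take one buyer with $\theta=2$ and $m-1$ sellers with $\rho=1$. By following the rule for $\theta=3$, the buyer receives $2\gamma$ instead of $\gamma$. Its cost falls by $2\gamma-3\gamma^2/2\ge1/2$.

(ii) We may assume $\nu(S)\ge1$. List the components of $\G-S$ by decreasing size. Let $R$ be the union of the odd-numbered ones and $C$ the union of the even-numbered ones. No edge joins $C$ to $R$, and $N=|R|\ge n=|C|\ge\nu(S)/2$. Place buyers on $C$, sellers on $R$ and brokers on $S$. Denote by $(\theta,\rho)$ the game in which all buyers have the parameter $\theta$, and put $z=\gamma(\theta-\rho)$.

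\emph{Step 1: Payments under obedience.} Since the protocol is voluntary, in the game $(\theta,\rho)$ we have
\begin{equation}\label{IR}
\Pi_S\le0,\qquad\Pi_R\le-f_R(x^*)\le-\rho nz .
\end{equation}
Now vary the parameter $\vartheta$ of one buyer $i$, keeping the others at $\theta$. By \eqref{price}, it buys $h(\vartheta-\theta_0)$, where $h=1-1/(n+20N)$ and $\theta_0\in[\rho,\theta]$. Let $U(\vartheta)=-f_i(x^*)-\Pi_i$, which is nonnegative. A buyer with parameter $\vartheta$ can follow the rule for $\vartheta'$. Therefore
\[
U(\vartheta)\ge U(\vartheta')+(\vartheta-\vartheta')h(\vartheta'-\theta_0)-1/200 .
\]
Go from $\theta_0$ to $\theta$ in ten equal steps. As $z=h(\theta-\theta_0)$ and $h\le1$, this gives $U(\theta)\ge\frac9{20}z^2-\frac1{20}$. Since $\Pi_i=\theta z-z^2/2-U(\theta)$,
\begin{equation}\label{rent}
\Pi_C\le n\bigl(\theta z-\tfrac{19}{20}z^2+\tfrac1{20}\bigr).
\end{equation}

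Let the true game be $(3,1)$, so that $z=2\gamma$. There is no subsidy, so \eqref{IR} and \eqref{rent} bound the obedient cost of $S$ from below:
\begin{equation}\label{obed}
\Pi_S\ge-\Pi_C-\Pi_R\ge-n\bigl(4\gamma-\tfrac{19}5\gamma^2+\tfrac1{20}\bigr).
\end{equation}

\emph{Step 2: The deviation.} Consider the games $\mathsf A=(3,2)$ and $\mathsf B=(2,1)$. Both have $z=\gamma$. Toward the real buyers, the coalition simulates obedient brokers and sellers of $\mathsf A$. Toward the real sellers, it simulates obedient brokers and buyers of $\mathsf B$. On edges inside $S$ it sends the messages of the first simulation. Its real decisions are $0$.

Costs are separable, so obedient players observe nothing but their messages. Hence the messages on edges that do not meet $R$ have the law of obedient play in $\mathsf A$. Those on edges that meet $R$ have the law of obedient play in $\mathsf B$.

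Under obedience in any game of $\mathfrak Q$, we have $\E[x_i^*-\overline{y_i}]_+\to0$ for all $i$, and $\sum_i\overline{y_i}=0=\sum_ix_i^*$. So $\overline{y_i}\to x_i^*$ in mean. During the deviation, the buyers thus receive $n\gamma$ and the sellers supply $n\gamma$ in the limit. The coalition's meter charge vanishes.

\emph{Step 3: Its cost.} Under obedience, split the expected average payment of $S$ into the parts $\pi_S^C$, $\pi_S^0$ and $\pi_S^R$ made on edges to $C$, inside $S$ and to $R$. The absence of subsidies gives
\[
\pi_S^C\ge-\av{\pi_C},\qquad\pi_S^0\ge0,\qquad\pi_S^R\ge-\av{\pi_R}.
\]
The deviating coalition pays $\pi_S^C+\pi_S^0$ as in $\mathsf A$, and $\pi_S^R$ as in $\mathsf B$. Its long-run cost is therefore at most
\begin{multline*}
(\Pi_S+\Pi_R)(\mathsf A)+(\Pi_S+\Pi_C)(\mathsf B)\\
\le-2n\gamma+n\bigl(2\gamma-\tfrac{19}{20}\gamma^2+\tfrac1{20}\bigr),
\end{multline*}
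by \eqref{IR} and \eqref{rent}. Comparing with \eqref{obed} and using $\gamma\ge20/21$, we obtain
\[
\Gamma_S\ge n\bigl(\tfrac{19}4\gamma^2-4\gamma-\tfrac1{10}\bigr)\ge\frac n3\ge\frac{\nu(S)}6 .\qedhere
\]
\end{proof}

The argument for part (i) uses only the limiting decisions. It thus applies to the payment-free algorithms of \cite{Li,YP19,YP20,Cen} as well.

\begin{corollary}\label{C1}
Consider the class of games that satisfy Assumptions~\ref{A1} and \ref{A3} with fixed constants, chosen so that it contains $\mathfrak Q$. Let $\G$ be connected and $1\le k\le m/2$.

(i) If no set of at most $k$ vertices disconnects $\G$, then Algorithm~\ref{alg} is correct and voluntary, and $\Gamma_S\le c_0k^2/m$ for all games in the class and all $|S|\le k$.

(ii) Otherwise, every correct and voluntary bilateral protocol lets some coalition of at most $k$ players gain at least $1/200$ in some game of the class.

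Thus, for fixed $k$ and a sequence of connected graphs with $m\to\infty$, such protocols can make the worst gain tend to zero if and only if the graphs are eventually $(k+1)$-connected.
\end{corollary}
\begin{proof}
Part (i) follows from Theorems~\ref{T1} and \ref{T3}, with $\nu(S)=0$. Part (ii) follows from Theorem~\ref{T4}(ii), applied to a set with $\nu(S)\ge1$.
\end{proof}

For example, a ring already holds the gain of each single player to $O(1/m)$. In contrast, every tree has a vertex with $\nu\ge m/2-1$. On a radial communication network, every correct and voluntary bilateral protocol therefore lets some player gain a constant, however large the market is.

\section{Conclusion}\label{S6}

In large strongly monotone games with weak interaction and responsive demand, distributed GNE seeking does not have to assume obedience. If each edge trades and settles at its posted messages, obedience is nearly optimal for every small coalition that does not separate the other players. For coalitions that do separate them, no correct and voluntary bilateral protocol can remove all incentives to cheat. It remains open whether a similar guarantee holds under partial-decision information, where a player can also falsify its neighbors' estimates of the decisions.

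\appendices
\section{Proof of Lemma~\ref{L1}}\label{AppA}

For a neighbor $j$, drop the indices and put
\[
\tilde s=s_{ij}-v-\frac w\kappa,\qquad\tilde a=a_{ij}-v+\frac w\kappa,\qquad\tilde u=u_i-v .
\]
The update reads $\tilde s^+=\tilde u+(\tilde s-\tilde a)/2$. Therefore
\begin{multline*}
\frac\kappa2\bigl(|\tilde s^+|^2-|\tilde s|^2+|\tilde s^+-\tilde s|^2\bigr)=\kappa\,\tilde s^+\cdot(\tilde s^+-\tilde s)\\
=\kappa\,\tilde u\cdot(\tilde u-\tilde a)+\frac\kappa4\bigl(|\tilde a|^2-|\tilde s|^2\bigr).
\end{multline*}
We have $\kappa(\tilde u-\tilde a)=\kappa(u_i-a_{ij})-w$, and \eqref{comp} gives $\tilde u\cdot\sigma_i=-v\cdot\sigma_i\le0$. Hence
\[
\sum_j\kappa\,\tilde u\cdot(\tilde u-\tilde a)\le\tilde u\cdot\Bigl(g_i(x_i^+)-\sum_jw_{ij}\Bigr).
\]
The projection in \eqref{upd} gives
\begin{multline*}
\frac{|x_i^+-\xi|^2-|x_i-\xi|^2+|x_i^+-x_i|^2}{2\tau_i}\\
\le-(F_i(x)+A_i^{\rm T}u_i)\cdot(x_i^+-\xi).
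\end{multline*}
Add these relations and use $g_i(x_i^+)=g_i(\xi)+A_i(x_i^+-\xi)$. If $\mathcal E_i^+$ denotes the value after a tick, then
\begin{equation}\label{jump}
\zeta_i(\mathcal E_i^+-\mathcal E_i)+\mathcal D_i\le\mathcal R_i+\sum_j\frac\kappa4\bigl(|\tilde a|^2-|\tilde s|^2\bigr).
\end{equation}

The quantities $u_i$ and $s_{ij}^+$ grow at most linearly in the posts. By stopping and Gronwall's inequality, obedient posts thus have bounded second moments on bounded time intervals. The values read at a tick are predictable, so the compensation formula for the Poisson clock gives
\[
\E\mathcal E_i(T)-\mathcal E_i(0)=\E\int_0^T\zeta_i(\mathcal E_i^+-\mathcal E_i)\,dt .
\]
Put $\tilde b(t)=s_{ji}(t)-v+w/\kappa$. Then $\tilde a(t)=\tilde b(t-d_{ij})$, so
\[
\int_0^T|\tilde a|^2dt\le\int_{-d_{ij}}^0|\tilde b|^2dt+\int_0^T|\tilde b|^2dt .
\]
The first integral on the right depends only on the initial data and the comparison point. Finally, \eqref{contract} gives
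\[
\tfrac14\kappa(|\tilde s|^2-|\tilde b|^2)=(p_{ij}-v)\cdot(y_{ij}-w_{ij}).
\]
Integrating \eqref{jump} and dividing by $T$ proves the lemma.\hfill$\square$

\section{Proof of Lemma~\ref{L3}}\label{AppB}

The vectors $g_i(x_i^H)-g_H(x^H)/|H|$, $i\in H$, sum to zero. Since $H$ is connected, they can be routed along a spanning tree. So there are flows $w_{ij}=-w_{ji}$ on the edges inside $H$ with
\[
g_i(x_i^H)-\sum_jw_{ij}=\frac{g_H(x^H)}{|H|}\qquad(i\in H).
\]
Put $w_{ij}=0$ on edges that leave $H$. Apply Lemma~\ref{L1} to each $i\in H$, with $\xi=x_i^H$ and $v=u^H$, and sum. The edges inside $H$ cancel, so
\[
\sum_{i\in H}\sum_j(p_{ij}-v)\cdot(y_{ij}-w_{ij})=\pi_H-u^H\cdot y_H .
\]

By \eqref{kkt} and $u_i\ge0$, the first term of $\mathcal R_i$ is nonpositive. Put $h_i=F_i(x)-F_i(x^H)$ and $e=x_H-x_H^H$. The first line of \eqref{kkt} now gives $\mathcal R_i\le-h_i\cdot(x_i^+-x_i^H)$. By Assumption~\ref{A1} and the definition of $\alpha_H$,
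\[
h_H\cdot e\ge\mu|e|^2-\alpha_H|e|,\qquad|h_H|^2\le2L^2|e|^2+2\alpha_H^2 .
\]
Moreover,
\[
-h_i\cdot(x_i^+-x_i)\le\tau_i|h_i|^2+\frac{|x_i^+-x_i|^2}{4\tau_i}\le\tau_i|h_i|^2+\frac{\mathcal D_i}2 .
\]
Use $\tau_i\le\mu/(8L^2)$, $\mu\le L$ and $\alpha_H|e|\le\mu|e|^2/4+\alpha_H^2/\mu$ to obtain
\[
\sum_{i\in H}\mathcal R_i\le-\frac\mu2|e|^2+\frac{5\alpha_H^2}{4\mu}+\frac12\sum_{i\in H}\mathcal D_i .
\]
This proves \eqref{key}.\hfill$\square$

\section{Proof of Theorem~\ref{T1}}\label{AppC}

Call a process \emph{negligible} if $\E\int_0^\infty|\cdot|^2dt<\infty$. Take $H=\V$ in Lemma~\ref{L3}, so that $\alpha_H$, $\pi_H$ and $y_H$ vanish. It follows that $x-x^*$, $x_i^+-x_i$ and $s_{ij}^+-s_{ij}$ are negligible. This gives the first claim. It also follows that the posts have bounded second moments, uniformly in time. Hence $\av{|y_{ij}|^2}$ and $\av{|u_i|^2}$ stay bounded as $T\to\infty$.

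For $t\ge d=d_{ij}$, the difference $s_{ji}(t)-a_{ij}(t)$ is a sum of jumps. Splitting it into a martingale and a compensator gives
\[
\E|s_{ji}(t)-a_{ij}(t)|^2\le2\zeta_j(1+\zeta_jd)\,\E\int_{t-d}^t|s_{ji}^+-s_{ji}|^2dt' .
\]
So $s_{ji}-a_{ij}$ is negligible. Since $s_{ij}^+-s_{ij}=u_i-(s_{ij}+a_{ij})/2$, so is $u_i-p_{ij}$. Using $y_{ij}=\kappa_{ij}(p_{ij}-s_{ji})$, we can write the slack in \eqref{comp} as
\begin{equation}\label{slack}
\sigma_i=y_i-g_i(x_i^+)+\omega_i ,
\end{equation}
where $\omega_i=\sum_j\kappa_{ij}(u_i-p_{ij}+s_{ji}-a_{ij})$ is negligible. As $\sigma_i\ge0$, the meter charges vanish.

Sample $t$ uniformly from $[0,T]$. The laws of $(x,x^+,u,s,\omega)(t)$ are tight as $T\to\infty$. Under any limit law, $x=x^+=x^*$, $\omega=0$ and $u_i=p_{ij}=u_j$ on every edge. By connectivity, the $u_i$ have a common value $u\ge0$. Summing \eqref{slack} over the players and using \eqref{comp} gives $g_\V(x^*)\le0$ and $u\cdot g_\V(x^*)=0$. With the first line of \eqref{upd}, this shows that $u$ is an equilibrium multiplier. Hence $u=u^*$. Bounded second moments now give $\av{|u_i-u^*|}\to0$, and so $\av{|p_{ij}-u^*|}\to0$.

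Finally, $u_i\cdot\sigma_i=0$ and \eqref{slack} give
\[
\pi_i=u_i\cdot g_i(x_i^+)-u_i\cdot\omega_i+\sum_j(p_{ij}-u_i)\cdot y_{ij}.
\]
By the Cauchy--Schwarz inequality, the last two terms contribute $O(T^{-1/2})$ to $\av{\pi_i}$. Since $g_i$ is bounded and Lipschitz, the first contributes $u^*\cdot g_i(x_i^*)$ in the limit. The protocol is voluntary by \eqref{best}, because $u^*\cdot g_i(\xi)\le0$ whenever $g_i(\xi)\le0$.\hfill$\square$

\section{Proof of Lemma~\ref{L4}}\label{AppD}

For $j\in H$, put $z_j=x_j^H-x_j^*$ and
\[
e_j=F_j(x^H)-F_j(x^*)+A_j^{\rm T}(u^H-u^*).
\]
Complementarity gives $(u^H-u^*)\cdot(g_H(x^H)-g_\V(x^*))\ge0$. Also $|g_\V(x^*)-g_H(x^*)|\le\ell Y$. With strong monotonicity, we get
\begin{equation}\label{ez}
\sum_{j\in H}e_j\cdot z_j\ge\mu|z|^2-\ell Y\delta_H .
\end{equation}
Adding the conditions \eqref{kkt} for $H$ and for $\V$ gives $e_j\cdot z_j\le0$. This proves the first claim.

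Now let Assumption~\ref{A3}(ii) hold, and put $\eta=r/(2B+2YP)$. Then $|\eta e_j|\le r$, so $\xi=x_j^*-\eta Q_je_j$ lies in $\Omega_j$. The vector $n_j=F_j(x^*)+A_j^{\rm T}u^*$ satisfies $Q_jn_j=0$ and $n_j\cdot z_j\ge0$. Condition \eqref{kkt} at $\xi$ reads $(n_j+e_j)\cdot(z_j+\eta Q_je_j)\le0$. Hence $\eta|Q_je_j|^2\le-e_j\cdot z_j$, and \eqref{ez} gives
\[
\eta\sum_{j\in H}|Q_je_j|^2+\mu|z|^2\le\ell Y\delta_H .
\]
Consequently,
\begin{align*}
(\lambda m-\ell Y^2)\delta_H^2&\le\sum_{j\in H}|Q_jA_j^{\rm T}(u^H-u^*)|^2\\
&\le2\sum_{j\in H}|Q_je_j|^2+2L^2|z|^2\\
&\le2\Bigl(\frac1\eta+\frac{L^2}\mu\Bigr)\ell Y\delta_H .
\end{align*}
If $\ell Y^2\le\lambda m/2$, this is the second claim. Otherwise \eqref{P} gives $\delta_H\le2P\le4PY^2\ell/(\lambda m)$.\hfill$\square$

\end{document}
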